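# Cutoff at the Dimension for Random Givens Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate orthogonal Monte Carlo replaces a Haar-distributed rotation of $\mathbb R^d$ by a product of random Givens rotations. A product with fewer than $N=d(d-1)/2$ random angles is singular with respect to Haar measure. We prove that this is asymptotically the only obstruction for three schemes: Kac's random walk, structured Givens products, and butterfly matrices interleaved with random signs (the last two for $d$ a power of two). For an absolute constant $\gamma>0$ and all large $d$, $(1+d^{-\gamma})N$ angles bring the total variation distance to Haar measure on $\mathrm{SO}(d)$ down to $d^{-\gamma}$. Each scheme therefore has cutoff at the dimension of the group. All three results follow from one theorem about repeated shallow rotation circuits that have a spectral gap and nearly orthogonal tangent vectors.

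## 1. Introduction

Coupling Monte Carlo samples to be orthogonal reduces variance in applications such as kernel approximation (Yu et al., 2016). The standard coupling uses a Haar-distributed matrix. Choromanski et al. (2019) showed that its popular substitutes are all products of random Givens transformations, and used this view to propose structured Givens products. They also proved guarantees for particular estimators.

Their framework raises a more basic question. How long must such a product be before it can replace a Haar matrix in *every* estimator, and does the arrangement of the rotations matter? Exact samplers use $N=d(d-1)/2$ rotations, in a special order and with special angle distributions (Genz, 1998). One might expect uniform angles, in planes chosen at random or for computational convenience, to be less efficient. We show that asymptotically they are not.

Earlier work concerns mainly Kac's walk, which Hastings (1970) proposed as a sampler. Oliveira (2009) proved Wasserstein mixing in $O(d^2\log d)$ steps. In total variation, the first polynomial bound (Jiang, 2017) was improved to $O(d^4\log d)$ and then $O(d^2\log d)$ by Pillai & Smith (2018; 2026). The best bound we know is in a preprint of Jiang (2026), which places the mixing time between $N$ and $26600N$ and leaves cutoff open. For structured Givens products and butterflies, we know of no earlier quantitative total variation upper bound on the full group.

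Cutoff is known for the walk with uniformly random planes (Hough & Jiang, 2017), and for Kac's walk on the sphere started from a coordinate vector (Jain & Mizgerd, 2026). Pillai et al. (2026) study a few columns and low-degree tests. Sepehri (2026) gives Wasserstein bounds for a systematic-scan sampler.

Our contributions are as follows.

1. We give three conditions under which a repeated rotation circuit mixes after $(1+o(1))N$ angles; see Section 4 and Theorem 5.1.
2. We deduce cutoff for structured Givens products at $(d-1)/\log_2d$ factors, and for butterflies with random signs at $d/2$ factors; see Theorem 5.2.
3. We deduce cutoff for Kac's walk on $\mathrm{SO}(d)$ at $N$ steps; see Theorem 5.2.

## 2. Exact and Approximate Orthogonal Monte Carlo

For a random $M\in\mathrm{SO}(d)$, let $\mathrm{TV}(M)$ be the total variation distance between its law and Haar measure. Using $M$ in place of a Haar matrix changes the probability of any event, in any algorithm, by at most $\mathrm{TV}(M)$. An independent random sign on one row converts our statements to $\mathrm O(d)$.

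**Problem 2.1.** *For a given scheme, how many random angles are needed to make $\mathrm{TV}(M)$ small?*

A smooth image of a torus of dimension less than $N$ has Haar measure zero. So does a finite union of such images. Hence $\mathrm{TV}(M)=1$ if $M$ is built from fewer than $N$ angles and finitely many discrete choices. In particular, Problem 2.1 does not arise for Hadamard-Rademacher matrices, which have finite support.

## 3. Three Givens Schemes

Write $G[i,j,\theta]$ for the rotation by $\theta$ in the coordinate plane $(i,j)$.

### 3.1. Kac's Random Walk

After $m$ steps, the walk is a product of $m$ independent matrices $G[i,j,\theta]$, each with a uniform pair $\{i,j\}$ and an independent uniform angle.

### 3.2. Structured Givens Products

Let $d=2^L$ and index the coordinates by $\mathbb F_2^L$. A layer in direction $j$ is
$$F_j=\prod_{\lambda:\ \lambda_j=0}G[\lambda,\lambda+e_j,\theta_{j,\lambda}].$$
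A structured Givens product is $F_L\cdots F_1$, with all $dL/2$ angles independent and uniform. Choromanski et al. (2019) obtained it by randomising a parametrisation of Mathieu & LeCun (2014).

### 3.3. Butterfly Matrices

A butterfly matrix has the same form, but $\theta_{j,\lambda}$ depends only on $j$ and $(\lambda_{j+1},\dots,\lambda_L)$. This leaves $d-1$ independent uniform angles.

Every butterfly commutes with the simultaneous quarter-turn in direction $1$, so products of butterflies alone never mix. We therefore use the *signed butterfly* $DF_L\cdots F_1$, where $D$ is an independent uniform diagonal sign matrix of determinant one.

## 4. A Common Framework

Let $\mathfrak g$ be the $N$-dimensional space of skew-symmetric $d\times d$ matrices, with $\langle x,y\rangle=\operatorname{tr}(x^\top y)$.

**Definition 4.1 (Pass).** A *pass with $n$ angles* is a random matrix
$$Q=De^{\theta_1a_1}\cdots e^{\theta_na_n}.$$
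Its *layout* $(D,a_1,\dots,a_n)$ is random and takes finitely many values. Here $D\in\mathrm{SO}(d)$, each $a_s\in\mathfrak g$ is a unit vector, and $\theta\mapsto e^{\theta a_s}$ is periodic. Given the layout, the angles are independent and uniform over their periods.

A *layer* is a run of consecutive generators with $a_sa_t=0$ for distinct $s,t$. The *depth* is the least number of layers into which the pass can be divided.

**Definition 4.2 (Tangent vectors).** Let $M_T=Q_1\cdots Q_T$ be a product of i.i.d. passes, with angles numbered from left to right. The tangent vector of angle $s$ is $w_s=(\partial_sM_T)M_T^{-1}$. Equivalently, $w_s=Pa_sP^\top$, where $P$ is the product of the factors to the left of $e^{\theta_sa_s}$.

## 5. Approximation Theory

We state the general result first and then specialise it. Proofs are given in the Appendix.

### 5.1. A General Cutoff Theorem

**Theorem 5.1.** *For every $c\in(0,1/4]$ there are $\gamma>0$ and $d_0$ with the following property. Let $d\ge d_0$ and $\Lambda=d^\gamma$. Suppose a pass $Q$ with $n\ge d/2$ angles satisfies:*

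*(i) its depth is always at most $\Lambda$;*

*(ii) the operator $f\mapsto\mathbb Ef(\,\cdot\,Q)$ has norm at most $1-1/\Lambda$ on the mean-zero functions in $L^2(\mathrm{SO}(d))$;*

*(iii) for every $T$, the tangent vectors of $M_T$ satisfy $\mathbb E\sum_{s\ne t}\langle w_s,w_t\rangle^2\le\Lambda T^2d^{1-c}$.*

*Then $\mathrm{TV}(M_T)=1$ if $Tn<N$, and $\mathrm{TV}(M_T)\le d^{-\gamma}$ if $Tn\ge(1+d^{-\gamma})N$.*

Condition (ii) excludes walks trapped in a subgroup. Condition (iii) excludes redundant angles, such as those created by applying every layer twice in succession.

### 5.2. The Three Schemes

**Theorem 5.2.** *There is an absolute constant $\gamma>0$ such that the following holds for all sufficiently large $d$. Let $M$ be a product of $T$ independent factors of one of these types.*

| Factor | Dimension | $T_*$ |
|---|---|---|
| Step of Kac's walk | any | $d(d-1)/2$ |
| Structured Givens product | power of two | $(d-1)/\log_2d$ |
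| Signed butterfly | power of two | $d/2$ |

*Then $\mathrm{TV}(M)=1$ for $T<T_*$, and $\mathrm{TV}(M)\le d^{-\gamma}$ for $T\ge(1+d^{-\gamma})T_*$.*

These results are asymptotic. The proof gives a very small $\gamma$ and says nothing useful in practical dimensions.

### 5.3. Method

Integration by parts in the angles expresses the score of the product through the inverse of the covariance $B=\sum_sw_sw_s^*$. The difficulty is that the $w_s$ are dependent.

We set aside a vanishing fraction of the passes as buffers. By (ii), a buffer behaves like a Haar matrix inside any polynomial of moderate degree. Approximating $B^{-1}$ by a polynomial therefore reduces the problem to a sum of independent randomly rotated blocks.

In that model we show that $B$ is well conditioned and that the terms of the score cancel. After discarding negligible mass, the Fisher information is at most $d^{2-\Omega(1)}$, so the relative entropy is at most $d^{1-\Omega(1)}$. The spectral gap removes this entropy using $o(N)$ further angles.

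The covariance viewpoint comes from Malliavin calculus, and was developed for Kac's walk by Pillai & Smith (2018; 2026) and Jiang (2026). Jiang also uses resolvents, partial traces, a count of deficient directions followed by independent steps, and integration by parts with a cutoff. His argument contracts Wasserstein distance over many stretches of length $2N$. The buffer reduction and the Fisher information bound are what allow us to use a single stretch of length $(1+o(1))N$.

## 6. Conclusion

Kac's walk, structured Givens products and signed butterflies have the same asymptotic mixing time when time is measured in random angles. That time is the smallest that dimension allows. The true width of the cutoff window remains open.

---

# Appendix

## A. Notation and Standard Tools

Sections A–D assume the hypotheses of Theorem 5.1. We write $X\prec Y$ if $X\le\Lambda^{C_0}Y$ for an absolute constant $C_0$, **independent of $\gamma$**. Only finitely many such constants occur. We take $\gamma$ small in terms of them and of $c$, and then take $d$ large. A quantity is *negligible* if it is smaller than every fixed power of $1/d$.

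Euclidean and Frobenius norms of vectors and $d\times d$ matrices are written $|\cdot|$. For linear maps, $\|\cdot\|$ is the operator norm, $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ are Hilbert–Schmidt, and $*$ is the adjoint.

Let $\mathcal S$ be the space of traceless symmetric matrices. For $g\in\mathrm{SO}(d)$, $h\in\mathfrak g$ and $\sigma\in\mathcal S$, define operators on $\mathfrak g$ by
$$\mathrm{Ad}_gx=gxg^\top,\qquad \mathrm{ad}_hx=[h,x],\qquad \mathrm{an}_\sigma x=\sigma x+x\sigma .$$
Sums over $h$ run over an orthonormal basis of $\mathfrak g$. Since $\sum_hh^\top h=\frac{d-1}2I$,
$$\sum_h|[h,y]|^2\le2d|y|^2. \tag{1}$$

Identify a tuple $Y=(y_1,\dots,y_r)$ in $\mathfrak g$ with a map $\mathbb R^r\to\mathfrak g$, and put $\kappa(Y)=\|\sum_ay_a^\top y_a\|^{1/2}$. For every $d\times d$ matrix $x$,
$$\sum_a|xy_a\pm y_ax|^2\le4\kappa(Y)^2|x|^2. \tag{2}$$

For an operator $Z$ on $\mathfrak g$, define $\beta(Z)\in\mathfrak g$ and $\alpha(Z)\in\mathcal S$ by
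$$\langle\beta(Z),h\rangle=\langle Z,\mathrm{ad}_h\rangle,\qquad\langle\alpha(Z),\sigma\rangle=\langle Z,\mathrm{an}_\sigma\rangle.$$
Both maps are equivariant under $\mathrm{SO}(d)$. Also $\beta(yx^*)=[x,y]$, $\beta(Z^*)=-\beta(Z)$ and $\alpha(Z^*)=\alpha(Z)$. By (2) and duality, tuples $Y,Z$ of equal length satisfy
$$|\beta(YZ^*)|,\ |\alpha(YZ^*)|\le2\kappa(Y)\|Z\|_2. \tag{3}$$

We use five standard facts.

**F1 (Concentration; Meckes, 2019, Ch. 5).** Haar measure on $\mathrm{SO}(d)^q$, with the product Frobenius metric, satisfies
$$\operatorname{Ent}(f^2)\le\tfrac{C_0}d\,\mathbb E|\nabla f|^2,\qquad\operatorname{Var}f\le\tfrac{C_0}d\,\mathbb E|\nabla f|^2.$$
A $1$-Lipschitz function deviates by $u$ from its mean, or from its median, with probability at most $C_0e^{-du^2/C_0}$.

**F2 (Efron & Stein, 1981).** Let $F$ be a square-integrable Euclidean-valued function of independent variables $g_1,\dots,g_q$. If $F_j$ does not depend on $g_j$, then $\mathbb E|F-\mathbb EF|^2\le\sum_j\mathbb E|F-F_j|^2$.

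**F3 (Matrix Chernoff bounds).** Let $0\preceq X_i\preceq bI$ act on a space of dimension at most $N$.

(a) If the $X_i$ are adapted, $\mathbb E[X_i\mid\text{past}]\preceq\mu_iI$ for constants with $\sum\mu_i\le2$, and $b\ge1$, then $\mathbb P(\|\sum X_i\|\ge ub)\le Ne^{4-u}$. This follows by iterating the Golden–Thompson inequality with $e^{X_i/b}\preceq I+2X_i/b$, as in Ahlswede & Winter (2002).

(b) If the $X_i$ are independent and $\sum\mathbb EX_i\succeq\mu I$, then $\mathbb P(\lambda_{\min}(\sum X_i)\le\mu/2)\le Ne^{-\mu/(8b)}$ (Tropp, 2012).

**F4 (Curvature decomposition; Besse, 1987, Ch. 1).** For $d\ge9$, $\mathfrak g$ and $\mathcal S$ are inequivalent irreducible representations of $\mathrm{SO}(d)$. The symmetric operators on $\mathfrak g$ split into four inequivalent irreducibles: the scalars, $\{\mathrm{an}_\sigma:\sigma\in\mathcal S\}$, and two spaces of dimension $\Theta(d^4)$. Diagonalising $\sigma$ gives $\|\mathrm{an}_\sigma\|_2^2=(d-2)|\sigma|^2$.

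**F5 (Marchenko & Pastur, 1967).** For $\rho>1$ there is a probability measure $\mu_\rho$ on $[(\sqrt\rho-1)^2,(\sqrt\rho+1)^2]$ such that, for each $z>0$, the number $t=\int(\lambda+z)^{-1}d\mu_\rho(\lambda)$ solves $zt+\rho t/(1+t)=1$.

The next lemma is the usual passage from a spectral gap to an approximate design (see Brandão et al., 2016).

**Lemma A.1.** *If $f$ is a polynomial of degree at most $\ell$ in the matrix entries, then*
$$\Big|\mathbb Ef(M_k)-\int f\Big|\le(d^2+1)^{\ell/2}e^{-k/\Lambda}\sup_{\mathrm{SO}(d)}|f|.$$

*Proof.* These polynomials form a translation-invariant space of dimension at most $(d^2+1)^\ell$. Its reproducing kernel is constant on the diagonal and equal there to the dimension. Hence $\sup|u|\le(d^2+1)^{\ell/2}\|u\|_{L^2}$ on this space. Apply this to $u=\mathbb Ef(\,\cdot\,M_k)-\int f$ and use (ii). ∎

## B. Blocks and Buffers

Set
$$\varepsilon=\frac1{6\Lambda},\quad k=\lceil\Lambda^{27}\rceil,\quad K=\lceil1/\varepsilon\rceil k,\quad r=Kn,\quad q=\lceil(1+3\varepsilon)N/r\rceil .$$
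A layer has at most $d/2$ generators, so $n\le\Lambda d/2$. Thus $d\le r\prec d$ and $q\le d$.

Let $M$ be the product of the first $q(K+k)$ passes. It has at most $(1+5\varepsilon)N$ angles. Divide it into $q$ consecutive pieces, each a *buffer* of $k$ passes followed by a *block* of $K$ passes. Angles in blocks are called *active*.

Let $W_j$ be the $r$-tuple of tangent vectors of block $j$, computed as though that block began the product. Let $g_j$ be the product of everything to its left. The actual tangent vectors of the block are $V_j=\mathrm{Ad}_{g_j}W_j$, and we put
$$B=\sum_{s\text{ active}}w_sw_s^*=\sum_jV_jV_j^*.$$

The tangent vectors of one layer are a common conjugate of its generators. They are therefore orthonormal, they commute, and as matrices they have orthogonal ranges. Consequently
$$\|W_j\|^2,\ \kappa(W_j)^2\le K\Lambda\prec1,\qquad\|W_j\|_2^2=r. \tag{4}$$

We need an operator norm bound whose exponent does not depend on the block length, because it will determine how long the buffers must be.

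**Lemma B.1.** *Outside an event of negligible probability,*
$$\max_j\|W_j\|^2\le\Lambda^4,\qquad\sum_j\|W_j^*W_j-I\|_2^2\prec d^{2-c}. \tag{5}$$

*Proof.* Write $W_jW_j^*=\sum_{i\le K}X_i$, with one term for each pass. Then $0\preceq X_i\preceq\Lambda I$ and $\operatorname{tr}X_i=n$. Put $k_1=\lceil\Lambda^2\rceil$.

For $i>k_1$, condition on the first $i-k_1$ passes of the block. The operator $X_i$ is a polynomial of degree four in the product of the next $k_1-1$ passes. Its Haar average in that variable is $(n/N)I$, by F4. Lemma A.1 therefore bounds the conditional mean of $X_i$ by $(2n/N)I$.

Apply F3(a) with $u=\sqrt\Lambda$ to each residue class modulo $k_1$, omitting its first term. Outside a negligible event, $\|W_j\|^2\le k_1(\Lambda^{3/2}+\Lambda)\le\Lambda^4$ for every $j$.

The $q\le d$ variables $\|W_j^*W_j-I\|_2^2$ are independent. Each is $\prec d$ by (4), and has mean $\prec d^{1-c}$ by (iii). Since $c\le1/4$, Hoeffding's inequality makes a deviation of $d^{2-c}$ in their sum negligible. ∎

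Finally we record the divergence that must be estimated. We have $\partial_sw_t=[w_s,w_t]$ for $s<t$, and $\partial_sw_t=0$ otherwise. With all indices active, define
$$\Xi(Z)=\sum_s(\partial_sB)Zw_s=\sum_{s<t}\Big(\langle w_t,Zw_s\rangle[w_s,w_t]+\langle[w_s,w_t],Zw_s\rangle w_t\Big). \tag{6}$$
This is linear in $Z$, and $|\Xi(Z)|\le2d^4\|Z\|$. Where $B$ is invertible, the coefficients $v_s=\langle w_s,B^{-1}h\rangle$ satisfy
$$\sum_sv_sw_s=h,\qquad\sum_s\partial_sv_s=-\langle B^{-1}\Xi(B^{-1}),h\rangle. \tag{7}$$

## C. The Model with Haar Buffers

Throughout this section, fix blocks satisfying (5) and replace the buffers by independent Haar matrices. Then $g_1,\dots,g_q$ are independent and Haar distributed.

### C.1. One Block

**Lemma C.1.** *Let $V=\mathrm{Ad}_gW$, where $W$ is one of the $W_j$ and $g$ is Haar. The operators $Z$, $P_i$, $E$ and $H$ below are deterministic.*

*(a) If $Z$ is symmetric and $t=\operatorname{tr}Z/N$, then $\mathbb E\|V^*ZV-tW^*W\|_2^2\prec\|Z\|_2^2/N$.*

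*(b) If $\|\sum_iP_i^*P_i\|$ and $\|\sum_iP_iP_i^*\|$ are $\prec1$, then with probability at least $1-e^{-d}$ the concatenation of the tuples $P_iV$ has $\kappa\prec1$.*

*(c) If $E$ is a coordinate projection of $\mathbb R^r$, then*
$$\operatorname{Var}\langle VEV^*,H\rangle\prec d^{-3}\big(\|H\|_2^2+|\alpha(H)|^2\big).$$

*Proof.* Write $V=(y_a)$. By F4, $\mathbb EVV^*=(r/N)I$ and $\mathbb EV^*ZV=tW^*W$.

(a) The derivative of $V^*ZV$ in direction $h$ is $(\mathrm{ad}_hV)^*ZV$ plus its adjoint. By (2),
$$\sum_h\|(\mathrm{ad}_hV)^*ZV\|_2^2=\sum_{a,b}|[y_a,Zy_b]|^2\le4\kappa(W)^2\|ZV\|_2^2.$$
Since $\mathbb E\|ZV\|_2^2=r\|Z\|_2^2/N$, the variance inequality in F1 gives the claim.

(b) The required $\kappa$ is the supremum, over unit $u\in\mathbb R^d$, of the seminorm
$$f_u=\Big(\sum_{i,a}|(P_iy_a)u|^2\Big)^{1/2}.$$
The map $y\mapsto yu$ on $\mathfrak g$ has squared Hilbert–Schmidt norm $(d-1)/2$. Hence $\mathbb Ef_u^2\le(r/d)\|\sum P_iP_i^*\|\prec1$. By (2), the Lipschitz constant of $f_u$ in $g$ is at most $2\kappa(W)\|\sum P_i^*P_i\|^{1/2}\prec1$. Apply F1 and a union bound over a $1/2$-net of at most $5^d$ vectors $u$.

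(c) Put $S=WEW^*$. By Schur orthogonality, the variance is $\sum_i\|S_i\|_2^2\|H_i\|_2^2/\dim_i$, summed over the three nontrivial components in F4. This is
$$O(d^{-4})\big(\|S\|_2^2\|H\|_2^2+|\alpha(S)|^2|\alpha(H)|^2\big).$$
Both $\|S\|_2^2$ and $|\alpha(S)|^2$ are $\prec d$, by (3) and (4). ∎

We will repeatedly delete one block $V=V_j$ from a sum $B'$ of blocks. A superscript $\circ$ marks quantities computed without that block. For $z>0$ put
$$A=(B'+z)^{-1},\qquad A^\circ=(B'-VV^*+z)^{-1},\qquad Y=A^\circ V,\qquad C=(I+V^*A^\circ V)^{-1}.$$
The Woodbury identity gives
$$A=A^\circ-YCY^*,\qquad AV=YC,\qquad V^*AV=I-C,\qquad\|C\|\le1. \tag{8}$$

Let $t^\circ=\operatorname{tr}A^\circ/N$, $\omega=(1+t^\circ)^{-1}$ and $\delta=C-\omega I$. Then $\delta=-\omega C(V^*A^\circ V-t^\circ I)$, so Lemma C.1(a) gives
$$\mathbb E_{g_j}\|\delta\|_2^2\prec\|A^\circ\|^2\big(1+\|W_j^*W_j-I\|_2^2\big). \tag{9}$$

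### C.2. The Spectrum

**Proposition C.2.** *With probability at least $1-e^{-\sqrt d}$, the operator $B$, and every operator obtained from it by deleting at most two blocks, has spectrum in $[\Lambda^{-12},\Lambda^{12}]$.*

*Proof.* By (5) and F3(a), $\|B\|\le\Lambda^5$ with probability $1-o(1)$.

Fix the deleted blocks. Divide the remaining ones into two groups, with sums $B'$ and $B''$. The first has $\rho N$ angles, where $1+\varepsilon\le\rho\le2$, and the second has at least $\varepsilon N$.

*Step 1: $B'$ has few small eigenvalues.* Put $z_0=\Lambda^{-3}$. For $z\ge z_0$, let $t=\operatorname{tr}(B'+z)^{-1}/N$. By (8),
$$1-zt=\frac1N\sum_j(r-\operatorname{tr}C_j),$$
where $j$ runs over the first group. Deleting a block changes $t$ by at most $r/(zN)\prec1/d$. By (5), (9) and Cauchy–Schwarz,
$$\frac1N\sum_j\mathbb E|\operatorname{tr}\delta_j|\le\frac1N\Big(qr\sum_j\mathbb E\|\delta_j\|_2^2\Big)^{1/2}\prec d^{-c/2}.$$
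Thus $\mathbb E|zt+\rho t/(1+t)-1|\prec d^{-c/2}$. The function of $t\ge0$ inside the absolute value has derivative at least $z$. So F5 gives
$$\mathbb E\Big|t-\int\frac{d\mu_\rho(\lambda)}{\lambda+z}\Big|\prec d^{-c/2}. \tag{10}$$

Take $p=\lfloor\frac c4\log_2d\rfloor$ and consider
$$f(\lambda)=\prod_{i=1}^p\frac{iz_0}{\lambda+iz_0}=\sum_{i=1}^p(-1)^{i-1}\binom pi\frac{iz_0}{\lambda+iz_0}.$$
The coefficients of the functions $(\lambda+iz_0)^{-1}$ have absolute sum at most $p2^pz_0\le d^{c/4}$. On the support of $\mu_\rho$ we have $\lambda\ge\varepsilon^2/9\ge pz_0$, so $f\le2^{-p}$ there. Hence (10) gives $\mathbb E\operatorname{tr}f(B')\prec Nd^{-c/4}$.

On the other hand, $f\ge0$ on $[0,\infty)$ and $f\ge1/(p+1)$ on $[0,z_0]$. Let $P$ be the spectral projection of $B'$ for $[0,z_0]$. By Markov's inequality, $\operatorname{tr}P\le Nd^{-c/5}$ with probability $1-o(1)$.

*Step 2: $B''$ covers the range of $P$.* Condition on such a $P$. For a block of the second group, Lemma C.1(a) gives $\mathbb E\|V_j^*PV_j\|\prec d^{-c/10}$. So the event $\mathcal E_j=\{\|PV_j\|^2>\Lambda^{-2}\}$ has probability $\prec d^{-c/10}$.

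For a unit vector $y\in\mathfrak g$, the function $|V_j^*y|$ has second moment $r/N$ and Lipschitz constant at most $2\|W_j\|$. By F1 its fourth moment is $\prec d^{-2}$. Therefore
$$\mathbb E\big[|V_j^*y|^2\mathbf 1_{\mathcal E_j}\big]\prec d^{-1-c/20},$$
which makes this expectation at most $r/(2N)$.

The independent operators $PV_jV_j^*P\,\mathbf 1_{\mathcal E_j^c}$ thus have norm at most $\Lambda^{-2}$ and mean at least $\frac r{2N}P$. By F3(b), $PB''P\succeq\frac\varepsilon4P$ with probability $1-o(1)$.

*Step 3: combining the groups.* Let $y$ be a unit vector. If $|y-Py|\ge\Lambda^{-4}$, then $\langle y,B'y\rangle\ge\Lambda^{-11}$. Otherwise
$$|(B'')^{1/2}y|\ge\tfrac12\sqrt\varepsilon\,|Py|-\Lambda^{5/2}\Lambda^{-4}\ge\Lambda^{-1}.$$
So $B'+B''$ has spectrum in $[\Lambda^{-11},\Lambda^5]$ with probability $1-o(1)$.

*Step 4: improving the probability.* For each unit $y$, the function $(\sum_j|V_j^*y|^2)^{1/2}$, summed over the remaining blocks, is $2\Lambda^2$-Lipschitz in $(g_j)$ by (5). So are its minimum and maximum over $y$, which are the square roots of the extreme eigenvalues. Step 3 bounds their medians. By F1, the spectrum leaves $[\Lambda^{-12},\Lambda^{12}]$ with probability at most $e^{-2\sqrt d}$. A union bound over the deleted blocks completes the proof. ∎

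### C.3. The Divergence

**Proposition C.3.** *For $A=(B+d^{-10})^{-1}$, we have $\mathbb E|\Xi(A)|^2\prec d^{2-c}$.*

*Proof.* Every quantity below is deterministically bounded by a fixed power of $d$. The exceptional events of Proposition C.2 and Lemma C.1(b) therefore contribute negligibly to expectations. We accordingly use $\|A\|,\|B\|\prec1$, also after deleting one or two blocks. Lemma C.1 is always applied conditionally on the blocks that remain.

*Step 1: reduction to pairings.* For a set $I$ of active indices, let $B_I=\sum_{s\in I}w_sw_s^*$. A *pairing* is a family of pairs $(I,J)$, with all the sets mutually disjoint, of one of two kinds:

- *coarse*: every set is a union of blocks;
- *fine*: there is one pair for each block, and both of its sets lie in that block.

Empty sets are allowed. In either kind, at most one pair meets a given block.

Terms of (6) with $s,t$ in the same layer vanish. Classify terms from different blocks by the highest binary digit in which the block labels differ. Classify terms from the same block by the positions of their two layers. This splits (6) into at most $\lceil\log_2q\rceil+(K\Lambda)^2\prec1$ sums, each taken over $\bigcup I\times J$ for a pairing.

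Since $\langle[w_s,w_t],y\rangle=-\langle w_t,[w_s,y]\rangle$, the sum belonging to one pairing is
$$\beta\Big(\sum_{(I,J)}B_JAB_I\Big)-\sum_{(I,J)}B_J\,\beta(AB_I).$$
Disjointness gives $\sum_IB_I^2\preceq\|B\|^2\,\mathrm{Id}$, and hence
$$\sum_I|B_Iy|^2\le\|B\|^2|y|^2,\qquad\Big|\sum_IB_Iy_I\Big|^2\le\|B\|^2\sum_I|y_I|^2. \tag{11}$$
The same holds for the sets $J$. It therefore suffices to prove $\mathbb E|\Phi(A)|^2\prec d^{2-c}$, where
$$\Phi(Z)=\Big(\beta\big(\textstyle\sum_{(I,J)}B_JZB_I\big),\ \big(\beta(ZB_I)\big)_I\Big).$$

The coordinates of $\Phi(Z)$ are $\langle Z,R_e\rangle$, where $R_e$ ranges over the operators
$$R_h=\sum_{(I,J)}B_J\,\mathrm{ad}_hB_I,\qquad R_{h,I}=\mathrm{ad}_hB_I.$$
By (1) and (11),
$$\sum_e\big(|R_ey|^2+|R_e^*y|^2\big)\prec d|y|^2. \tag{12}$$

*Step 2: an auxiliary estimate.* In this step only, suppose that one block has already been deleted from $A$ and from all the $B_I,B_J$. Let $(H_e)$ be either the family $(AR_eA)_e$ or the family $(AF\,\mathrm{ad}_h)_h$. Here $F$ is the identity or one fixed $B_I$ or $B_J$. We claim that
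$$\mathbb E\sum_e\big(\|H_e\|_2^2+|\alpha(H_e)|^2\big)\prec d^3. \tag{13}$$

The first part is $\prec dN$, by (1) and (12).

For the second part, note that the law of $(g_j)$ is invariant under a common left translation. The expectation of each linear map $h\mapsto\alpha(H_h)$ or $h\mapsto\alpha(H_{h,I})$ therefore intertwines $\mathfrak g$ with $\mathcal S$. By F4 it is zero.

We apply F2, deleting a second block $V$ and using the notation of (8). In the first family,
$$H_e-H_e^\circ=(A-A^\circ)R_e^\circ A+A^\circ R_e^\circ(A-A^\circ)+A(R_e-R_e^\circ)A.$$
The first two terms contain $A-A^\circ=-YCY^*$ at one end. For the third, let $(I,J)$ be the pair meeting the block, if there is one. The only nonzero differences are
$$R_h-R_h^\circ=(B_J-B_J^\circ)\,\mathrm{ad}_hB_I+B_J^\circ\,\mathrm{ad}_h(B_I-B_I^\circ),\qquad R_{h,I}-R_{h,I}^\circ=\mathrm{ad}_h(B_I-B_I^\circ).$$
Each difference in parentheses is $VEV^*$ for a coordinate projection $E$, and $AV=YC$. It follows that
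$$H_e-H_e^\circ=YZ_e^*+Z_e'Y^*,\qquad\sum_e\big(\|Z_e\|_2^2+\|Z_e'\|_2^2\big)\prec d\big(\|Y\|_2^2+\|V\|_2^2\big)\prec d^2.$$
The bound uses (12) for the first two terms and (1) for the third.

The second family has the same representation and bound, because
$$H_h-H_h^\circ=(A-A^\circ)F^\circ\mathrm{ad}_h+A(F-F^\circ)\,\mathrm{ad}_h.$$

Lemma C.1(b) gives $\kappa(Y)\prec1$. So (3) gives $\sum_e|\alpha(H_e)-\alpha(H_e^\circ)|^2\prec d^2$. Summing over at most $d$ blocks proves (13).

*Step 3: the influence of one block on $\Phi(A)$.* Return to the full system and delete block $j$, with $V=V_j$. By (8) and $C=\omega\,\mathrm{Id}+\delta$,
$$\Phi(A)=\Phi^\circ(A^\circ)-\omega\,\Phi^\circ(A^\circ VV^*A^\circ)-\Phi^\circ(Y\delta Y^*)+(\Phi-\Phi^\circ)(A). \tag{14}$$
The first term does not depend on $g_j$.

Call a vector a *main term* if its coordinates are $\pm\omega\langle VEV^*,H_e\rangle$, where $E$ is a coordinate projection and $(H_e)$ is a family from Step 2, built without block $j$. By Lemma C.1(c) and (13), the expected conditional variance of a main term in $g_j$ is $\prec1$. Call a vector an *error term* if its norm is $\prec\|\delta\|_2$. We show that the rest of (14) is a bounded number of terms of these two types.

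The second term of (14) is a main term, with $H_e=A^\circ R_e^\circ A^\circ$.

The third term has components, up to sign,
$$\beta\Big(\sum_{(I,J)}(B_J^\circ Y)(B_I^\circ Y\delta)^*\Big)\qquad\text{and}\qquad\Big(\beta\big(Y(B_I^\circ Y\delta)^*\big)\Big)_I.$$
By (11), the family $P_J=B_J^\circ A^\circ$ satisfies the hypotheses of Lemma C.1(b). So $\kappa\prec1$ for the concatenation of the $B_J^\circ Y$, and likewise for $Y$. Also $\sum_I\|B_I^\circ Y\delta\|_2^2\prec\|\delta\|_2^2$. By (3), the third term is an error term.

The fourth term involves only the pair $(I,J)$ meeting block $j$, if there is one. Let $E_I,E_J$ project onto the indices of the block that lie in $I,J$. The component of the fourth term indexed by $I$ is
$$\beta(AVE_IV^*)=\omega\beta(A^\circ VE_IV^*)+\beta(Y\delta E_IV^*).$$
This is a main term with $H_h=A^\circ\mathrm{ad}_h$, plus an error term by (3) and (4). For the first component of the fourth term there are three cases.

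- The pairing is coarse and the block lies in $I$. The component is
$$\beta(B_JAVV^*)=\omega\beta(B_JA^\circ VV^*)+\beta(B_JY\delta V^*).$$
This is a main term with $H_h=A^\circ B_J\,\mathrm{ad}_h$, plus an error term.
- The pairing is coarse and the block lies in $J$. The component is $\beta(VV^*AB_I)=-\beta(B_IAVV^*)$, which has the preceding form.
- The pairing is fine. Since $E_JE_I=0$, the component is
$$\beta\big(VE_J(\mathrm{Id}-C)E_IV^*\big)=-\beta(VE_J\delta E_IV^*),$$
which is an error term.

*Step 4: summation.* Invariance under a common left translation makes each $\mathfrak g$-component of $\mathbb E\Phi(A)$ an invariant vector, hence zero. Now F2, Step 3, (9) and (5) give
$$\mathbb E|\Phi(A)|^2\prec\sum_j\big(1+\mathbb E\|\delta_j\|_2^2\big)\prec q+\sum_j\|W_j^*W_j-I\|_2^2\prec d^{2-c}.\qquad∎$$

## D. Proof of Theorem 5.1

The assertion for $Tn<N$ was proved in Section 2. For the upper bound, return to the actual product $M$ of Section B.

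### D.1. Restoring the Buffers

Put $a=\Lambda^{-12}$, $b=\Lambda^{12}$ and $\ell=\lceil\Lambda^{25}\rceil$. Define the polynomials
$$p_1(x)=\Big(\frac{b-x}{b-a/2}\Big)^{2\ell},\qquad p_2(x)=\frac{1-(1-x/(4b))^\ell}x.$$
The polynomial $p_1$ is nonnegative. It is at most $e^{-\Lambda}$ on $[a,b]$ and at least $1$ outside $[a/2,2b]$. The difference $p_2(x)-1/x$ is uniformly negligible on $[a/4,4b]$.

Fix blocks satisfying (5). The functions $\operatorname{tr}p_1(B)$ and $|\Xi(p_2(B))|^2$ are polynomials of degree $O(\ell)$ in each buffer, and are bounded by $d^{O(\ell)}$.

With Haar buffers, the exceptional event of Proposition C.2 contributes at most $d^{O(\ell)}e^{-\sqrt d}$ to their means, which is negligible. Off that event, $\Xi(p_2(B))$ and $\Xi((B+d^{-10})^{-1})$ differ by at most $1$ in norm. So the first mean is negligible, and the second is $\prec d^{2-c}$ by Proposition C.3.

Replace the Haar buffers by the actual ones, one at a time. By Lemma A.1, each mean changes in total by at most $q\,d^{O(\ell)}e^{-k/\Lambda}$. This is negligible because $k/\Lambda\ge\Lambda^{26}$. Averaging over the blocks and using Lemma B.1, we obtain
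$$\mathbb P\big(\operatorname{spec}B\not\subset[a/2,2b]\big)\text{ is negligible},\qquad\mathbb E\big[|\Xi(B^{-1})|^2\,\mathbf 1\{\operatorname{spec}B\subset[a/4,4b]\}\big]\prec d^{2-c}. \tag{15}$$
Blocks violating (5) contribute negligibly to the last expectation, since its integrand is bounded by a fixed power of $d$.

### D.2. Fisher Information and Entropy

Define the cutoff
$$\zeta=\Big(1-\frac4a\max_{\lambda\in\operatorname{spec}B}\operatorname{dist}(\lambda,[a/2,2b])\Big)_+.$$
It is Lipschitz in the active angles, with constant bounded by a fixed power of $d$. It vanishes unless $\operatorname{spec}B\subset[a/4,4b]$. By (15), it equals $1$ outside a negligible event.

Write $\nabla_h\varphi(g)=\frac d{du}\varphi(e^{uh}g)|_{u=0}$. Condition on the layouts and buffers, and integrate by parts on the torus of active angles. By (7), for every smooth $\varphi$,
$$\mathbb E[\zeta^2\nabla_h\varphi(M)]=\mathbb E[\zeta\,\varphi(M)\langle\eta,h\rangle],\qquad\eta=\zeta B^{-1}\Xi(B^{-1})-2B^{-1}\sum_s(\partial_s\zeta)w_s. \tag{16}$$
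We set $\eta=0$ where $\zeta=0$. The derivatives of $\zeta$ vanish almost everywhere on $\{\zeta=1\}$. Hence (15) gives $\mathbb E|\eta|^2\prec d^{2-c}$.

Let $\mu$ be the probability measure with $\int\varphi\,d\mu=\mathbb E[\zeta^2\varphi(M)]/\mathbb E\zeta^2$. Its total variation distance from the law of $M$ is negligible.

Convolve $\mu$ on the right with the heat kernel at time $u>0$, obtaining a smooth positive density $f_u$. Right translation commutes with $\nabla_h$. So (16) and Cauchy–Schwarz give, for every smooth $\mathfrak g$-valued function $\psi$,
$$\Big|\int\langle\nabla f_u,\psi\rangle\Big|^2\le\frac{\mathbb E|\eta|^2}{\mathbb E\zeta^2}\int|\psi|^2f_u.$$
Taking $\psi=\nabla\log f_u$ yields $\int|\nabla f_u|^2/f_u\prec d^{2-c}$. The entropy inequality in F1 then gives $\int f_u\log f_u\prec d^{1-c}$.

Let $u\to0$. Relative entropy is lower semicontinuous under weak convergence, so $\mu$ has a density $f$ with
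$$\int f\log f\prec d^{1-c}. \tag{17}$$

### D.3. The Final Passes

Put $R=d^{1-c/2}$ and $f_0=f\mathbf 1\{f\le e^R\}$. Since $x\log x\ge-1$, (17) implies $\int(f-f_0)\prec d^{-c/2}$. Also $\|f_0\|_{L^2}\le e^{R/2}$.

Append $\lceil\Lambda R\rceil$ passes. Densities evolve under the adjoint of the operator in (ii). So the image of $f_0$ is within $e^{-R/2}$ of the constant $\int f_0$ in $L^2$. The longer product therefore has total variation distance $\prec d^{-c/2}$ from Haar measure, which is at most $d^{-\gamma}$ for small $\gamma$.

The appended passes contain $\prec d^{2-c/2}$ angles, hence at most $\varepsilon N$. The total is at most $(1+6\varepsilon)N=(1+d^{-\gamma})N$. Further independent passes cannot increase the distance. ∎

## E. Proof of Theorem 5.2

In each case $T_*$ is $N$ divided by the number of angles per factor, so the lower bound follows from Section 2. We verify (i)–(iii) with $c=1/5$ and with a power of $\log d$ in place of $\Lambda$. They then hold with $\Lambda=d^\gamma$ for large $d$.

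### E.1. Kac's Random Walk

*Depth.* Take $d$ consecutive steps. Call a subsequence a chain if each of its steps shares a coordinate with the next. The expected number of chains of length $p$ is at most
$$\binom dp(4/d)^{p-1}\le d\,4^p/p!,$$
which is negligible for $p=\lceil\log^2d\rceil$.

Define a pass to be $d$ steps conditioned to have no chain of that length. Sort its steps by the length of the longest chain ending at them. This only exchanges rotations on disjoint pairs, so it changes neither the product nor the tangent vectors. The sorted pass has depth at most $p$.

*Spectral gap.* The one-step Kac operator on $L^2(\mathrm{SO}(d))$ is positive semidefinite, with spectral gap $(d+2)/(2d(d-1))$ (Maslen, 2003; Carlen et al., 2003). Our conditioned pass therefore has norm at most $e^{-1/2}+o(1)\le2/3$ on mean-zero functions. Denote its operator by $\mathcal K$.

*Overlaps.* Without conditioning, $w_t$ is, up to sign, uniform on an orthonormal basis of $\mathfrak g$ given the earlier steps. Thus $\langle w_s,w_t\rangle^2$ has conditional mean $1/N$ for $s<t$. Conditioning the pass containing $t$ at most doubles the mean. The sum in (iii) is therefore $O(T^2)$.

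Theorem 5.1 applies. Removing the conditioning from the at most $d$ passes needed changes the law negligibly. Decreasing $\gamma$ absorbs this error and the rounding to whole passes.

### E.2. Spectral Gaps of the Structured Schemes

For the other two schemes, a pass is one factor and has depth at most $L$. It is a product of independent Haar elements of at most $L+1$ compact subgroups: the layer tori and, for butterflies, the sign group. Its operator $\mathcal P$ is therefore a product of at most $L+1$ orthogonal projections.

Let $f$ be a mean-zero unit vector in $L^2$, and put $\Delta^2=1-\|\mathcal Pf\|^2$. The squared lengths of the successive projection steps sum to $\Delta^2$. So for each subgroup, $f$ is within $\sqrt{L+1}\,\Delta$ of an invariant function. Right translation by any element of any of the subgroups thus moves $f$ by at most $2\sqrt{L+1}\,\Delta$.

We claim that every layer of disjoint Givens rotations is a product of $O(L)$ such elements.

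For structured Givens products we use the theorem of Beneš (1965): every permutation of $\mathbb F_2^L$ is a product of $2L-1$ permutations, each of which swaps some pairs along a single direction. Quarter-turns realise these swaps up to signs. Conjugating a layer in direction $1$ by the resulting signed permutation produces any desired layer.

For signed butterflies, all layers in direction $1$ are available. Conjugating $\operatorname{diag}((-1)^{\lambda_i\lambda_j})$ by the simultaneous rotation through $\pi/4$ in direction $i$ gives the permutation $\lambda_i\mapsto\lambda_i+\lambda_j$. The diagonal matrix has determinant one for $L\ge3$. Three such permutations exchange two bits. Hence an arbitrary layer in any direction is a product of $O(1)$ available elements, and the previous argument applies.

Every conditioned Kac pass is consequently a product of $O(L^3)$ subgroup elements. Therefore
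$$\tfrac13\le\|f-\mathcal Kf\|\le O(L^{7/2})\,\Delta.$$
This gives $\|\mathcal P\|\le1-\Omega(L^{-7})$ on mean-zero functions, proving (ii).

### E.3. Overlaps of the Structured Schemes

A generator in direction $j$ anticommutes with $\operatorname{diag}((-1)^{\lambda_j})$, while generators in other directions commute with it. Hence $\langle w_s,w_t\rangle=0$ for distinct angles in the same butterfly. The same holds for distinct angles fewer than $L$ layers apart in a product of structured Givens products.

**Structured Givens products.** Let angle $s$ act on coordinates $x,x'$, and consider a layer at least $L$ positions later. Let $g$ be the product of the layers strictly between them. Put $u=g^\top e_x$ and $u'=g^\top e_{x'}$. Summing over the pairs $\{p,p'\}$ of the later layer,
$$\sum_t\langle w_s,w_t\rangle^2=\sum_{\{p,p'\}}(u_pu'_{p'}-u_{p'}u'_p)^2\le2\max_pu_p^2.$$

Write $u=U\xi$, where $U$ is the transpose of the product of the last $L-1$ layers of $g$, and $\xi$ is an independent unit vector. These layers have distinct directions. Each column of $U$ thus has $2^{L-1}$ nonzero entries. Each such entry is, up to sign, a product of $L-1$ independent sines or cosines, and has fourth moment $(3/8)^{L-1}$.

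Within one row of $U$, the signs are independent and uniform given the magnitudes. Indeed, each rotation of the first layer applied contributes a pair $(\pm\cos\theta,\pm\sin\theta)$ to its own two entries of that row. Khintchine's and Jensen's inequalities give, conditionally on $\xi$,
$$\mathbb E\sum_pu_p^4\le3\sum_p\mathbb E\Big(\sum_yU_{py}^2\xi_y^2\Big)^2\le3\sum_{p,y}\xi_y^2\,\mathbb EU_{py}^4=4(3/4)^L.$$
Hence $\mathbb E\max_pu_p^2\le2(3/4)^{L/2}\le2d^{-1/5}$. Summing over the $TdL/2$ angles and at most $TL$ later layers gives $O(T^2L^2d^{4/5})$.

**Signed butterflies.** Fix an angle $s$ and a later pass $DF_L\cdots F_1$, and condition on all passes before it. For an angle $t$ in direction $j$ of that pass,
$$\langle w_s,w_t\rangle=\langle y,\mathrm{Ad}_D\hat w_t\rangle,\qquad\hat w_t=\mathrm{Ad}_{F_L\cdots F_{j+1}}a_t,$$
where $y$ is a fixed unit vector. Any four signs of $D$ are independent. Averaging the square over $D$ therefore gives $\sum_h\langle y,h\rangle^2\langle\hat w_t,h\rangle^2$, where $h$ runs over the coordinate basis of $\mathfrak g$.

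The matrix $F_L\cdots F_{j+1}$ acts as a butterfly $U$ on the top $L-j$ bits and as the identity on the others. If $t$ is indexed by $\mu\in\mathbb F_2^{L-j}$, then
$$\hat w_t=2^{-j/2}\,(Ue_\mu)(Ue_\mu)^\top\otimes\begin{pmatrix}0&-1\\1&0\end{pmatrix}\otimes I_{2^{j-1}}.$$
Every entry of $U$ has fourth moment $(3/8)^{L-j}$. By Cauchy–Schwarz, for each coordinate basis element $h$,
$$\mathbb E\sum_{t\text{ in direction }j}\langle\hat w_t,h\rangle^2\le2^{1-j}(3/4)^{L-j}\le2(3/4)^L\le2d^{-2/5}.$$
Summing over directions, later passes and angles $s$ gives $O(T^2Ld^{3/5})$.

Thus (iii) holds for both structured schemes, and Theorem 5.1 completes the proof. ∎
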